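# Optimal Horizon Dependence for Decentralized Equilibrium Learning in Aggregative Markov Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an aggregative Markov game (AMG), each agent's reward depends on the other agents only through an observable aggregate of their actions. Huang, Mu, Chen and Jia recently showed that decentralized agents can learn an $\epsilon$-coarse correlated equilibrium (CCE) of an AMG in $\widetilde O(SAT^5/\epsilon^2)$ episodes, with $S$ states, $A$ actions per agent and horizon $T$. The same rate is attainable without aggregate feedback. We use the feedback to reach the optimal horizon exponent. For additive aggregation with public action sets, we prove the bound $\widetilde O(ST^3\min\{D,TA\}/\epsilon^2)$ for every $\epsilon\in(0,T]$. Here $D$ is the number of aggregate values if the aggregate is known to drive the transitions, and the number of joint actions otherwise. The $SDT^3/\epsilon^2$ branch is minimax optimal in these parameters up to logarithms and has no burn-in term. It returns a Markov policy and needs neither a side channel nor knowledge of other agents' rewards. The agents first explore without rewards, using a holdout to calibrate their bonuses. They then solve the stage games by rehearsing them through the aggregate. The method extends to correlated equilibria and, when rewards are public, to Markov Nash equilibria.

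## I. Introduction

Markov games describe agents who interact strategically in a changing environment. In demand response, congestion control and similar systems, this interaction passes through a total that everyone can observe. It is natural to ask how much faster equilibria can be learned in such systems.

For general-sum Markov games, V-learning and its stage-based variants learn an $\epsilon$-CCE in $\widetilde O(SAT^5/\epsilon^2)$ episodes [2]–[4], with a non-Markov output. Markov CCEs can be learned in $\widetilde O(S^2AT^6/\epsilon^2)$ episodes [5], [6]. A centralized model-based method needs $\widetilde O(S^2T^4\prod_iA_i/\epsilon^2)$ [7]. The single-agent lower bound is $\Omega(SAT^3/\epsilon^2)$ [8], and optimal horizon dependence has been obtained with a generative model [9].

Huang et al. [1] studied AMGs with aggregate feedback. They sharpened the stage-wise error bounds, but their main theorem retains the rate $\widetilde O(SAT^5/\epsilon^2)$. They leave a better use of the aggregative structure to future work. In their smart-grid model the transitions also depend only on a total, as they do in the games of [10].

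If the transitions distinguish only $D$ classes of joint actions, a central planner could use reward-free exploration. This costs $\widetilde O(S^2DT^3/\epsilon^2)$ episodes [11]. The reward-agnostic method of [12] is linear in $S$, but only for small $\epsilon$. Neither method explains how agents with private rewards would then find an equilibrium.

Our contributions are the following.

- We give a decentralized algorithm that learns a Markov $\epsilon$-CCE in $\widetilde O(SDT^3/\epsilon^2)$ episodes over the whole range of $\epsilon$. A matching lower bound holds.
- For large $D$, the same analysis gives a V-learning variant that needs $\widetilde O(SAT^4/\epsilon^2)$ episodes under exactly the assumptions of [1]. The combined result therefore improves their theorem on every AMG.
- We extend both bounds to correlated equilibria (CE), and the first to Markov Nash equilibria when rewards are public.

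The table specializes the results to $N$ agents with actions $\{0,\dots,A-1\}$ and additive aggregation. Each entry is to be multiplied by $\widetilde O(S/\epsilon^2)$.

| Equilibrium | Huang et al. [1] | Here: arbitrary transitions | Here: aggregate-driven transitions |
|---|---|---|---|
| CCE | $AT^5$ | $T^3\min\{A^N,TA\}$ | $AT^3\min\{N,T\}$ |
| CE | $A^2T^5$ | $T^3\min\{A^N,TA^2\}$ | $AT^3\min\{N,TA\}$ |
| Markov Nash (public rewards) | none | $A^NT^3$ | $NAT^3$ |

Section II fixes the model. Section III treats CCE, and Section IV treats CE and Nash equilibria. Section V returns to the smart-grid model, and Section VI concludes. Full proofs are in the appendices.

## II. Preliminaries

**Aggregative Markov game.** We use the model of [1]. There are $N$ agents and $T$ steps, with at most $S$ states per step. At a pair $(t,s)$, agent $i$ chooses from a set $\mathcal A_i^t(s)$ of at most $A$ actions. It receives $r_i^t(s,a_i,d_{-i})\in[0,1]$, where $d_{-i}$ aggregates the other agents' actions. The next state is drawn from an unknown kernel $P^t(\cdot\mid s,\boldsymbol a)$. Aggregation is *additive* if actions are real numbers and $d_{-i}=\sum_{j\ne i}a_j$.

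**Decentralized learning.** Each agent knows its own reward function. It observes the states and, after each step, $d_{-i}$. It observes nothing else about the other agents. As in [1], a common random seed is used only to execute the output policy.

**Equilibria.** A correlated policy is an $\epsilon$-CCE if no agent can raise its expected return by more than $\epsilon$ by switching to a history-dependent policy of its own. It is an $\epsilon$-CE if this remains true when the deviation may also depend on the agent's recommended actions. A product policy that is an $\epsilon$-CCE is an $\epsilon$-Nash equilibrium. A policy is Markov if its joint action is drawn afresh at each step from a law depending only on $(t,s)$.

**Cells.** A *cell structure of size $D$* partitions the joint actions at each $(t,s)$ into at most $D$ cells, on each of which the kernel is constant. We write $q_x$ for the unknown next-state law of cell $x$. The structure is *public* if all agents know the action sets and the partitions. Single joint actions always form a cell structure. If the aggregate drives the transitions, its level sets form one.

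**Rehearsal.** Fix a public pair $(t,s)$, and let each agent privately choose $a_i\in\mathcal A_i^t(s)$. A *rehearsal of length $\ell$* is a way of playing $\ell$ steps, in whatever states occur, that tells each agent $i$ both $d_{-i}$ and the cell of $(a,\boldsymbol a_{-i})$ for every own action $a$. Two cases matter here.

- **(R1)** The action sets and the aggregator do not depend on $(t,s)$, and $(a_i,d_{-i})$ determines the cell for each $i$. The agents simply play $\boldsymbol a$, so $\ell=1$.
- **(R2)** Aggregation is additive, and every action set is public and has at least two elements. The agents take turns spelling out $a_i$ in binary with their two smallest actions, while the others play their smallest. This gives $\ell=N\lceil\log_2A\rceil$ for any public cell structure.

Case (R2) signals through actions, as is done in multi-player bandits [13].

**Normalization.** A random initial state is handled by adding a fictitious first step, so we take the initial state to be fixed. In the algorithms and upper-bound proofs, rewards are divided by $T$. Values at step $t$ then lie in $[0,h_t]$, where $h_t=(T-t+1)/T$. For accuracy $\epsilon\in(0,T]$ and failure probability $\delta\in(0,1)$, set
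$$
\eta=\frac{\epsilon}{C_0T},\qquad L=\Big\lceil C_1\log\frac{2NSADT^2}{\epsilon\delta}\Big\rceil ,
$$
with $D=1$ when no cells are used. The absolute constant $C_0\ge1400$ is chosen first, and then $C_1$.

"With high probability" (w.h.p.) means that the failure probability is at most $e^{-L}$ times a fixed polynomial in $N,S,A,D,T,L,1/\eta$. For large $C_1$ this is at most $\delta$. Also, $A$ and all round counts below are then smaller than $e^{L/100}-1$.

## III. Decentralized CCE Learning in AMGs

### A. Algorithmic Design Ideas

Stage-based V-learning loses one factor of $T$ by charging the full range of the value at every step. It loses a second by discarding its samples about $T$ times per state. We address these losses as follows.

- **Variance-dependent errors.** Every local error has the form $\eta\cdot\text{variance}+\widetilde O(1/(\eta n))$, with one global $\eta$. The variance terms total $O(\eta)$ along any policy, including a deviation. Variance-aware no-regret planning goes back to [9].
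- **One reusable data set.** Exploration uses no rewards, so all agents can compute the same exploration policy from public observations. Its value functions depend on the reused samples, and a uniform confidence bound would cost another factor of $S$. We instead enlarge a cell's bonus only when a holdout detects overfitting there. The holdout argument follows SparseValidate [14]. To bound the sum of the enlarged bonuses, we adapt the profile counting of [15].
- **Planning through the aggregate.** Once the transitions are estimated, an agent can evaluate the stage game at $(t,s)$ without being there. Every step of an episode can thus serve the stage game that backward induction currently needs.

### B. Algorithm Description

**Stage learner.** A stage consists of $n$ rounds. In round $j$ the agent draws $a_j\sim p_j$ and obtains $y_j=Y_j(a_j)$. The payoff vector $Y_j\in[0,1]^A$ is conditionally independent of the agent's current draws.

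Let $c_j$ be the mean of $y_1,\dots,y_{j-1}$, with $c_1=0$. The agent passes the gains $g_j=\eta(Y_j-c_j)$ to one of two oracles.

*Full-information oracle* ($B=2L$). This is Prod [16]:
$$p_j(a)\propto\prod_{l<j}(1+g_l(a)).$$

*Bandit oracle* ($B=8AL^2$). It plays $p(a)=1/u(a)$ and keeps thresholds $\rho(a)$. Initially $u(a)=\rho(a)=A$, where $A$ here is the actual number of actions. The operation $\mathrm{Move}(b,\xi)$ multiplies $u(b)$ by $1-\xi$. It then adds to all coordinates the unique $\lambda$ for which $u>0$ and $\sum_a1/u(a)=1$. After round $j$, the oracle does the following.

1. Perform $\mathrm{Move}(a_j,g_j(a_j)/(2L))$.
2. While some $u(b)>\rho(b)$, *boost* $b$: perform $\mathrm{Move}(b,1/2)$ and double $\rho(b)$.

This is a log-barrier update. Cancelling its estimation error with a negative term comes from [17], and the use of a bias for that purpose comes from [18].

At the end of a stage, let $\bar y$ and $\hat v$ be the empirical mean and variance of the $y_j$. The stage returns
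$$
U=\bar y+84\eta\hat v+b(n),\qquad b(n)=\frac{5RB}{\eta n}. \tag{1}
$$
Here $R$ is the number of oracles used, and $R=1$ in this section.

**Algorithm 1 (exploration with calibrated bonuses).** Let $M=STD$, and initialize $\theta_x=5L^2$ for every cell. Each cell stores three lists of next states, called *training*, *holdout* and *reserve*. Repeat the following for $K_0=\lceil ML^3/\eta^2\rceil$ rounds.

1. Let $N_x$ be the length of the training list. Set $n_x=0$ if $N_x<16L$. Otherwise let $n_x$ be the largest power of two not exceeding $N_x/16$. Put $\beta_x=\min\{1,L/(\eta n_x)\}$, with $\beta_x=1$ if $n_x=0$.
2. Set $W_{T+1}=0$ and work backward in $t$. A cell $x$ at step $t$ with $n_x=0$ gets $Q_x=1$. Otherwise write $n=n_x$ and $W=W_{t+1}$. Let $\hat q_xW$ and $\tilde q_xW$ be the means of $W$ over the first $n$ training and holdout samples, respectively. From the holdout samples $\tilde s_l$, compute
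$$\tilde v_x=\frac1{2n}\sum_{l\le n}\big(W(\tilde s_l)-W(\tilde s_{n+l})\big)^2 .$$
Double $\theta_x$ as often as needed to make
$$
|\tilde q_xW-\hat q_xW|\le4\eta\tilde v_x+\frac{\theta_x}{\eta n}. \tag{2}
$$
Then set
$$
Q_x=\beta_x+(1-\beta_x)\min\Big\{1,\ \hat q_xW+\frac{2\theta_x}{\eta n}\Big\},\qquad W_t(s)=\max_{x\text{ at }(t,s)}Q_x. \tag{3}
$$
3. Play three episodes, one for each kind of list. At each state, use a fixed representative joint action of a maximizing cell, with ties broken by a fixed rule.

The computation is deterministic and uses only public data, so each agent runs its own copy. If a list is ever too short for its intended use, the algorithm fails.

**Algorithm 2 (backward rehearsal).** Take $n_x$ and $\beta_x$ from the last round of Algorithm 1. Let $\check q_x$ be the empirical law of the first $n_x$ reserve samples, or a fixed law if $n_x=0$. Put $V_{T+1,i}=0$ and $m=\lceil10RLT/\eta^2\rceil$. For $t=T,\dots,1$ and each state $s$, do the following.

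1. Run a stage of $m$ rehearsals. Agent $i$ uses the full-information oracle with
$$Y_j(a)=r_i^t(s,a,d_{-i,j})+\check q_xV_{t+1,i},$$
where $x$ is the cell of $(a,\boldsymbol a_{-i,j})$.
2. Set $V_{t,i}(s)=\min\{h_t,U\}$.

At $(t,s)$, the output policy draws a fresh common index $j\in[m]$ uniformly. Each agent then plays from its $j$th distribution of that stage.

**Algorithm 3 (V-learning, for large $D$).** Run $K=\lceil SRAT^2L^3/\eta^2\rceil$ episodes. As in [4], [19], split the visits to each $(t,s)$ into stages of lengths $e_1=T$ and $e_{l+1}=\lfloor(1+1/T)e_l\rfloor$. In each stage, agent $i$ runs a fresh bandit oracle on the payoffs
$$y_j=r_i^t+\overline V_{t+1,i}(s^{t+1}).$$
The value $\overline V_{t,i}(s)$ starts at $h_t$ and becomes $\min\{h_t,U\}$ whenever a stage ends.

The output is the certified policy of [20]. It starts from a uniform index $k\in[K]$. At $(t,s)$, it replaces $k$ by a uniformly chosen visit from the last stage completed there before episode $k$. It then plays the distributions used in that visit. If there is no such stage, it plays uniformly for the rest of the episode.

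### C. Theoretical Results

All proofs for this subsection are in Appendix A.

#### 1) Within-Stage No-Regret Oracle

The second-order terms in the following bound involve only the comparator and the action played.

**Proposition III.1.** Suppose each $g_j\in[-\frac12,\frac12]^A$ is determined before $a_j$ is drawn. For either oracle, w.h.p., for all actions $a$ and all $n$ up to the stage length,
$$
\sum_{j\le n}\big(g_j(a)-g_j(a)^2\big)\le\sum_{j\le n}\big(g_j(a_j)+g_j(a_j)^2\big)+B .
$$

#### 2) Stage-wise Individual Gap

For a map $\phi$ on the agent's actions, consider the conditional law of $Y_j(\phi(a_j))$ given the history before round $j$. Average these laws over $j\le n$. Let $\mu_\phi$ and $\sigma_\phi^2$ be the mean and variance of the resulting mixture, and write $\mu,\sigma^2$ when $\phi$ is the identity. In this section, $\Phi$ is the set of constant maps.

**Lemma III.2.** For a completed stage, w.h.p.,

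(a) $\mu_\phi\le U+16\eta\sigma_\phi^2$ for all $\phi\in\Phi$;

(b) $U\le\mu+169\eta\sigma^2+2b(n)$;

(c) $\bar y\le\mu+\eta\sigma^2+b(n)/2$.

Part (c) holds for any adapted payoffs in $[0,1]$.

#### 3) Coverage

**Theorem III.3 (Coverage without burn-in).** W.h.p., no list is too short in Algorithms 1 and 2, and the final weights satisfy
$$
\mathcal U:=\sup_\pi\ \mathbb E_\pi\min\Big\{1,\sum_{t=1}^T\beta_{x_t}\Big\}=O(\eta).
$$
Here $x_t$ is the cell played at step $t$, and $\pi$ ranges over all history-dependent joint policies.

#### 4) Global CCE Sample Complexity

**Theorem III.4 (Sample complexity of learning CCE).** Let $\epsilon\in(0,T]$ and $\delta\in(0,1)$. Each statement holds with probability at least $1-\delta$.

(i) Suppose the AMG has a public cell structure of size $D$ and rehearsals of length $\ell$. Then Algorithms 1 and 2 output a Markov $\epsilon$-CCE, and the number of episodes is
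$$O\Big(\frac{S(D+\ell)T^3L^3}{\epsilon^2}\Big).$$

(ii) In every AMG, Algorithm 3 outputs an $\epsilon$-CCE after $O(SAT^4L^3/\epsilon^2)$ episodes.

*Proof sketch.*

*Step 1 (Model error).* The value $V_{t+1,i}$ is independent of the reserve samples at step $t$. The error at cell $x$ is therefore at most $\eta\operatorname{Var}_{q_x}(V_{t+1,i})+\beta_x$.

*Step 2 (Local inequalities).* By Lemma III.2, $V_{t,i}$ is at least the value of any one-step deviation and at most the value of obedience. Both comparisons hold up to terms of this same form.

*Step 3 (Propagation).* A quadratic potential absorbs the variance terms, and Theorem III.3 controls the weights $\beta_x$. For (ii), a count of stages replaces the coverage theorem. ∎

Under (R1), part (i) gives $\widetilde O(SDT^3/\epsilon^2)$, so for a given $D$ the dependence on $N$ and $A$ is logarithmic. For additive games we obtain the bound stated in the abstract.

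**Corollary III.5.** Assume (R2). Let $D$ be the largest number of aggregate values at a state if the kernel is known to depend only on the aggregate. Otherwise let $D$ be the largest number of joint actions. Then an $\epsilon$-CCE can be learned in
$$\widetilde O\big(ST^3\min\{D,TA\}/\epsilon^2\big)$$
episodes.

Indeed, a sum of $N$ sets of at least two reals has at least $N+1$ elements. Hence $\ell\le D\lceil\log_2A\rceil$, and the agents run whichever algorithm has the smaller budget.

The next bound is the construction of [8]. We include it to cover history-dependent outputs.

**Proposition III.6.** Let $S\ge3$, $D\ge2$, $T\ge16$ and $\epsilon\le T/16$. Consider additive AMGs that satisfy (R1) and have aggregate-driven transitions and $A=D$. Any algorithm that outputs an $\epsilon$-CCE with probability $3/4$ on all of them needs $\Omega(SDT^3/\epsilon^2)$ episodes.

## IV. Decentralized CE Learning in AMGs

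### A. No-Swap-Regret Learning

Like [1], we use Ito's sampled version [21] of the Blum–Mansour reduction [22]. In each stage the agent keeps one oracle per action, and we set $R=A$. Let $p_j$ be a stationary distribution of the matrix whose rows are the oracles' distributions. The agent draws $J_j\sim p_j$, draws $a_j$ from oracle $J_j$, and updates only that oracle. Both $J_j$ and $a_j$ then have law $p_j$. The set $\Phi$ now consists of all maps on the agent's actions.

### B. Sample Complexity of CE Learning

**Theorem IV.1.** With this stage learner, Theorem III.4 holds for $\epsilon$-CE. The episode bounds become $O(S(D+\ell A)T^3L^3/\epsilon^2)$ in part (i) and $O(SA^2T^4L^3/\epsilon^2)$ in part (ii).

For additive games with fixed action sets, there are at least $A$ aggregate values. If these values are the cells, part (i) gives CE at the same cost as CCE.

**Corollary IV.2.** Suppose a Markov game has public rewards and a public cell structure of size $D$. Then $O(SDT^3L^3/\epsilon^2)$ episodes suffice to learn a Markov $\epsilon$-Nash equilibrium with probability $1-\delta$.

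With single joint actions as cells, this improves the general-sum bound of [7] by a factor of $ST$, up to logarithms. It requires solving stage games for Nash equilibria, so it is a statistical guarantee only. Both proofs are in Appendix B.

## V. Application to Smart Grids

In the demand-response model of [1], prosumers choose consumption levels and the price reveals their total purchase. The battery responds to net demand, which at a given state depends only on total consumption. With $A$ equally spaced consumption levels, this gives $D=N(A-1)+1$ cells.

For the parameters in [1], distinct consumption levels give distinct purchases. Thus (R2) applies when the possible purchases are public. Theorem III.4 then gives $\widetilde O(SAT^3\min\{N,T\}/\epsilon^2)$ episodes, which saves a factor of $\max\{T,T^2/N\}$ up to logarithms. This is a comparison of rates. We have not optimized constants or run simulations.

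## VI. Conclusion

Aggregate feedback lets agents separate the learning of transitions from the solution of stage games. This yields Markov CCEs in $\widetilde O(SDT^3/\epsilon^2)$ episodes, which is optimal in these parameters for all accuracies up to a constant fraction of $T$. The lower bound uses $A=D$. When $D$ is much larger than $A$, our results leave a gap between the factors $A$ and $\min\{D,TA\}$.

## Appendix A. Proofs for Section III

### A. Two Tools

Let $z_j$ be adapted, and let $\mathbb E_j$ condition on the history before $z_j$. Each inequality below holds for all partial sums simultaneously, with probability at least $1-e^{-w}$:
$$
\sum(\mathbb E_jz_j-z_j)\le\sum\mathbb E_jz_j^2+w\qquad(|z_j|\le1), \tag{4}
$$
$$
\sum z_j\le2\sum\mathbb E_jz_j+w,\qquad \sum\mathbb E_jz_j\le2\sum z_j+2w\qquad(0\le z_j\le1). \tag{5}
$$
They follow from Ville's inequality. The respective pointwise bounds are $e^{-z}\le1-z+z^2$, $e^z\le1+2z$ and $e^{-z}\le1-z/2$.

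**Lemma A.1.** Let $X_1,\dots,X_{T+1}\in[0,1]$ be adapted to $(\mathcal G_t)$, and let $b_t\in[0,1]$ be $\mathcal G_{t+1}$-measurable. Suppose $0\le c\le1/4$, $\kappa\ge1$ and
$$
X_t\le\mathbb E[X_{t+1}+\kappa b_t\mid\mathcal G_t]+c\operatorname{Var}(X_{t+1}\mid\mathcal G_t).
$$
Then
$$\mathbb EX_1\le\mathbb EX_{T+1}+2c+5\kappa\,\mathbb E\min\Big\{1,\sum_tb_t\Big\}.$$

*Proof.* The function $f(x)=x+2cx^2$ is increasing and 2-Lipschitz on $[0,1]$. Also $f(\mathbb EX)=\mathbb Ef(X)-2c\operatorname{Var}X$. Hence
$$f(X_t)\le\mathbb E[f(X_{t+1})+2\kappa b_t\mid\mathcal G_t].$$
Let $\tau$ be the first $t$ with $b_1+\dots+b_t\ge1$, or $T$ if there is none. Since $\{t\le\tau\}\in\mathcal G_t$,
$$\mathbb Ef(X_1)\le\mathbb Ef(X_{\tau+1})+2\kappa\,\mathbb E\sum_{t\le\tau}b_t .$$
Put $G=\min\{1,\sum_tb_t\}$. Then $\sum_{t\le\tau}b_t\le2G$ and $X_{\tau+1}\le X_{T+1}+G$. Finally, $x\le f(x)\le x+2c$. ∎

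We call the application of this lemma to $1-X_t$ its *reversed form*.

### B. Proof of Proposition III.1

*Full information.* Use $\log(1+g)\ge g-g^2$ and compare one weight with the total weight. This gives
$$\sum_j(g_j(a)-g_j(a)^2)\le\log A+\sum_j\log(1+\langle p_j,g_j\rangle).$$
Since $e^{-g-g^2}\le1-g$, the product
$$\prod_j(1+\langle p_j,g_j\rangle)\,e^{-g_j(a_j)-g_j(a_j)^2}$$
is a nonnegative supermartingale. W.h.p. it never exceeds $e^L$. This proves the claim with $B=2L$.

*Bandit feedback, Step 1: One move.* Suppose $\mathrm{Move}(b,\xi)$, with $|\xi|\le1/2$, takes $u$ to $u'$. The shift $\lambda$ has the sign of $\xi$, so in both cases
$$\xi\,\frac{u(b)}{u'(b)}\le\frac{\xi}{1-\xi}\le\xi+2\xi^2 .$$
Divide $u'(a)-u(a)=\lambda-\xi u(b)\mathbf 1\{a=b\}$ by $u'(a)$ and sum over $a$. Using $1-1/z\le\log z$, we get
$$
\lambda\le\xi+2\xi^2+\sum_a\log\frac{u'(a)}{u(a)}. \tag{6}
$$
Some coordinate of $u'$ is at most $A$, so also $\lambda\le A$.

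*Step 2: The number of boosts.* W.h.p. no action is drawn while $u(a)>e^L$. On this event, an ordinary move increases a coordinate by at most $e^L$, and a boost increases it by at most $A$.

At any moment up to round $n$, let $h\ge1$ be the largest number of boosts received by one action. Then
$$A2^{h-1}<A+ne^L+A^2h .$$
Since $n,A\le e^{L/100}$, this forces $h\le2L$. The same comparison of linear and exponential growth shows that each boosting loop terminates.

Let $\Lambda$ be the sum of all shifts through round $n$. Each boost has $\xi+2\xi^2=1$, and $u(a)\le\rho(a)\le A2^{2L}$ at the end of the round. Summing (6) gives
$$
2L\Lambda\le\sum_j\big(g_j(a_j)+g_j(a_j)^2\big)+7AL^2. \tag{7}
$$

*Step 3: The comparator.* Put $\hat g_j(a)=g_j(a)u_j(a)\mathbf 1\{a_j=a\}$. The boosts of $a$ have removed at least $(\rho(a)-A)/2$ from $u(a)$. Since $u(a)>0$,
$$
\sum_j\hat g_j(a)\le2L\Lambda+3AL-L\rho(a). \tag{8}
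$$
For each $\rho=A2^h$ with $0\le h\le2L$, apply (4) with $w=L$ to
$$z_j=\hat g_j(a)\mathbf 1\{u_j(a)\le\rho\}/\rho .$$
When $u_j(a)\le\rho$, its conditional mean is $g_j(a)/\rho$ and its second moment is at most $g_j(a)^2/\rho$. For $\rho=\rho(a)$, all the indicators equal one. Therefore
$$\sum_j(g_j(a)-g_j(a)^2)\le\sum_j\hat g_j(a)+L\rho(a).$$
Combining this with (7) and (8) gives the claim with $B=8AL^2$. ∎

### C. Proof of Lemma III.2

We treat both stage learners at once. For a constant map $\phi$, read $\phi(J_j)$ as that constant. Put $Z_j=Y_j(\phi(J_j))$ and $\zeta_j=\eta(Z_j-c_j)$. The conditional law of $Z_j$ is that of $Y_j(\phi(a_j))$.

*(a)* Apply Proposition III.1 to each oracle on the rounds in which it is used, and sum:
$$\sum_j(\zeta_j-\zeta_j^2)\le\eta\sum_j(y_j-c_j)+\eta^2\sum_j(y_j-c_j)^2+RB .$$
Now apply (4) to $z_j=\zeta_j-\zeta_j^2$ with $w=2RL\le RB$. This permits a union bound over the $|\Phi|\le A^R$ maps. Since $z_j-z_j^2\ge\zeta_j-4\zeta_j^2$,
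$$
\mu_\phi-\bar y\le\frac{4\eta}{n}\sum_j\mathbb E_j(Z_j-c_j)^2+\frac\eta n\sum_j(y_j-c_j)^2+\frac{2RB}{\eta n}. \tag{9}
$$

Hardy's inequality states that $\sum_j(j^{-1}\sum_{l\le j}w_l)^2\le4\sum_jw_j^2$. With $w_l=y_l-\bar y$, it gives $\sum_j(c_j-\bar y)^2\le1+4n\hat v$. Splitting each square at $\bar y$, we obtain
$$
\frac1n\sum_j\mathbb E_j(Z_j-c_j)^2\le2\sigma_\phi^2+2(\mu_\phi-\bar y)^2+8\hat v+\frac2n,
\qquad
\frac1n\sum_j(y_j-c_j)^2\le10\hat v+\frac2n .
$$
These are pathwise statements about the conditional laws, in which $\bar y$ is treated as a number.

If $\mu_\phi\le\bar y$, there is nothing to prove. Otherwise $8\eta(\mu_\phi-\bar y)^2\le(\mu_\phi-\bar y)/2$, and (9) yields
$$\mu_\phi-\bar y\le16\eta\sigma_\phi^2+84\eta\hat v+b(n).$$

*(b) and (c)* For each $c\in\{0,1/n,\dots,1\}$, apply (4) to $-\eta(y_j-c)$ and (5) to $(y_j-c)^2$. Then choose $c$ within $1/n$ of $\mu$. This gives
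$$\bar y\le\mu+\eta(\sigma^2+n^{-2})+\frac{L}{\eta n},\qquad \hat v\le2(\sigma^2+n^{-2})+\frac Ln .$$
Both claims follow because $b(n)\ge10L/(\eta n)$. ∎

### D. Proof of Theorem III.3

**Step 1: Availability of samples.** In a given round, the three episodes have the same conditional probability of visiting $x$. Let $N_x'$ be the length of its holdout or reserve list. By (5), w.h.p. $N_x\le4N_x'+5L$ at all times. If $n_x>0$, then $N_x\ge16L$, so $N_x'\ge N_x/8\ge2n_x$. Thus no list is too short.

Generate all lists in advance as independent infinite i.i.d. sequences, which the episodes reveal in order. Consider an ideal run that may read holdout and reserve entries even if they have not been revealed. It agrees with the real run unless a list is too short, so we analyze the ideal run from now on.

In the ideal run, the holdout list of $x$ affects the computation only through the tests (2) at $x$. The reserve lists do not affect the computation of Algorithm 1 at all.

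**Step 2: The holdout remains accurate.** The test at $x$ passes automatically once $\theta_x\ge K_0$. Hence $\theta_x$ doubles at most $L$ times.

Fix all lists except the holdout list of $x$. The computation is then determined by the rounds in which $\theta_x$ doubles, listed with repetition. So every pair $(W,n)$ tested at $x$ belongs to a fixed set of size at most $K_0(K_0+1)^L\le e^{L^2/2}$.

Write $v=\operatorname{Var}_{q_x}W$, and apply (4) and (5) with $w=L^2$. W.h.p., all tested pairs satisfy
$$
|\tilde q_xW-q_xW|\le\eta v+\frac{L^2}{\eta n},\qquad \tilde v_x\le2v+\frac{L^2}n,\qquad v\le2\tilde v_x+\frac{2L^2}n. \tag{10}
$$
Since $\theta_x\ge5L^2$, a passed test implies
$$
|\hat q_xW-q_xW|\le9\eta v+\frac{2\theta_x}{\eta n}. \tag{11}
$$

**Step 3: The total enlargement is small.** Define
$$\Gamma_x(W,n)=\eta n\big(|\hat q_xW-q_xW|-\eta v\big)_+,$$
with value zero if $n=0$. Let $\Gamma_x^k$ be its value in round $k$. By (10), the test passes as soon as $\theta_x\ge5L^2+\Gamma_x^k$. The final penalty therefore satisfies
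$$\theta_x\le10L^2+2\max_k\Gamma_x^k. \tag{12}$$
For a fixed pair $(W,n)$, the moment bound behind (4), used with both signs, gives $\mathbb Ee^{\Gamma_x(W,n)}\le3$.

A *record* specifies three things for each cell: the rounds in which $n_x$ increases, the rounds in which $\theta_x$ doubles, and one marked round $k_x$. There are at most $(K_0+1)^{(2L+1)M}\le e^{ML^2}$ records.

Fix a record, and run (3) with the values of $n_x$ and $\theta_x$ that it prescribes. Then $W_{t+1}^k$ is a function of the training lists at steps after $t$ only. Given those lists, the variables $\Gamma_x^{k_x}$ for the cells at step $t$ are independent, and each has exponential moment at most 3. Integrating out step 1, then step 2, and so on, gives
$$\mathbb E\exp\Big(\sum_x\Gamma_x^{k_x}\Big)\le3^M .$$
By Markov's inequality and a union bound, w.h.p. $\sum_x\Gamma_x^{k_x}\le2ML^2$ for every record.

Take the record of the actual run, with each $k_x$ a maximizing round. By (12),
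$$
\sum_x\theta_x\le14ML^2. \tag{13}
$$

**Step 4: Optimism.** Fix the quantities computed in round $k$, and fix any policy $\pi$. At each step, let an alarm ring with probability $\beta_{x_t}$, using independent randomness that does not affect play. Set $X_t=1$ if the alarm rang before step $t$, and $X_t=W_t(s^t)$ otherwise.

Condition on the history including $x_t=x$, and suppose the alarm has not yet rung. Then $\operatorname{Var}(X_{t+1})\ge(1-\beta_x)v$. By (3) and (11),
$$\mathbb EX_{t+1}=\beta_x+(1-\beta_x)q_xW_{t+1}\le Q_x+9\eta(1-\beta_x)v\le X_t+9\eta\operatorname{Var}(X_{t+1}).$$
The reversed form of Lemma A.1 shows that the alarm rings with probability at most $W_1^k(s^1)+18\eta$.

Now $1-\prod_t(1-\beta_{x_t})\ge\frac12\min\{1,\sum_t\beta_{x_t}\}$, and the weights $\beta_x$ never increase from one round to the next. Therefore
$$
\mathcal U\le2W_1^k(s^1)+36\eta\qquad\text{for every }k. \tag{14}
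$$

**Step 5: Progress.** Let $e_x=\min\{1,5\theta_x/(\eta n_x)\}$, with $e_x=1$ if $n_x=0$. For a maximizing cell, (3) and (11) give
$$W_t(s)\le q_xW_{t+1}+9\eta v+e_x .$$
Apply Lemma A.1 to $X_t=W_t(s^t)$ under the policy $\pi^k$ of round $k$:
$$W_1^k(s^1)\le18\eta+5\,\mathbb E_{\pi^k}\min\Big\{1,\sum_te_{x_t}\Big\}.$$
By (5), w.h.p. the sum of these expectations over $k$ is at most $2L$ plus twice the sum of $e_x$ over all training visits.

A cell has at most $16L$ training visits with $n_x=0$. It has at most $16n$ visits with $n_x=n$, for each of at most $L$ positive values of $n$. By (13), the sum over visits is at most
$$16ML+\frac{80L}\eta\sum_x\theta_x=O(ML^3/\eta).$$
Dividing by $K_0$ gives $\min_kW_1^k(s^1)=O(\eta)$. Now apply (14). ∎

### E. Proof of Theorem III.4(i)

In the ideal run, the counts $n_x$ and the function $V_{t+1,i}$ are independent of the reserve lists at step $t$. By (4), w.h.p., for all $i$ and $x$,
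$$
|(\check q_x-q_x)V_{t+1,i}|\le\eta\operatorname{Var}_{q_x}(V_{t+1,i})+\beta_x. \tag{15}
$$
Fix a learning outcome on which (15), Lemma III.2 and Theorem III.3 hold.

Execute the output policy. Given the history and its own randomness, agent $i$ applies some map $\phi$ at $(t,s)$. The map lies in $\Phi$ for a deviation and is the identity for obedience. It does not depend on the fresh common index.

Let $x$ be the resulting cell, and put $Z=r_i^t+V_{t+1,i}(s^{t+1})$. All moments below are conditional on the history and on $\phi$. The error in (15) is at most 1, so its square is at most its absolute value. The law of total variance then gives
$$
|\mu_\phi-\mathbb EZ|\le\eta\operatorname{Var}Z+\mathbb E\beta_x,\qquad \sigma_\phi^2\le2\operatorname{Var}Z+2\mathbb E\beta_x .
$$
Combine these with Lemma III.2(a) and (b), using $Z\le h_t$ and $b(m)\le\eta/T$:
$$
\begin{aligned}
\mathbb EZ&\le V_{t,i}(s)+33\eta\operatorname{Var}Z+2\mathbb E\beta_x&&\text{under a deviation},\\
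V_{t,i}(s)&\le\mathbb EZ+339\eta\operatorname{Var}Z+2\mathbb E\beta_x+2\eta/T&&\text{under obedience}.
\end{aligned}
$$

Let $X_t$ be the reward collected before step $t$ plus $V_{t,i}(s^t)$. This lies in $[0,1]$. Apply Lemma A.1 with $\kappa=4$ and $b_t=(\beta_{x_t}+\eta/T)/2$, using the reversed form for deviations. Every deviation earns at most $V_{1,i}(s^1)+O(\eta+\mathcal U)$. Obedience earns at least $V_{1,i}(s^1)-O(\eta+\mathcal U)$.

By Theorem III.3, the gap in the original units is $O(T\eta)$, with an absolute constant independent of $C_0$ and $C_1$. For large $C_0$ it is at most $\epsilon$.

Exploration uses $3K_0=O(SDT^3L^3/\epsilon^2)$ episodes. Rehearsal uses at most $\ell STm$ steps, which is $O(\ell RST^3L/\epsilon^2)$ episodes. ∎

### F. Proof of Theorem III.4(ii)

For the analysis of agent $i$, draw at each visit a potential next state for each of its actions. This defines $Y_j$ independently of its own draws, so Lemma III.2 applies to all completed stages. We omit the index $i$. A superscript $k$ denotes a value at the start of episode $k$.

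For $(k,t,s)$, consider the last stage completed at $(t,s)$ before episode $k$. Let its episodes be $k_1,\dots,k_n$, with rewards $r_j$ and next states $s_j'$. Put $b_t^k(s)=\min\{1,b(n)\}$ and
$$\underline V_t^k(s)=\Big(\frac1n\sum_j\big(r_j+\underline V_{t+1}^{k_j}(s_j')\big)-b_t^k(s)\Big)_+,\qquad \underline V_{T+1}=0 .$$
If there is no such stage, put $b_t^k(s)=1$ and $\underline V_t^k(s)=0$.

**Step 1: Confidence bounds.** Run the output policy from index $k$. A deviator may even be told all earlier indices. Let $X_t$ be its accumulated reward plus $\overline V_t$ at the current state and index. After the uniform fallback begins, use $h_t$ in place of $\overline V_t$. By Lemma III.2(a) and the reversed form of Lemma A.1, the deviation earns at most $\overline V_1^k(s^1)+32\eta$.

Next apply Lemma III.2(c) to the payoffs $r_j+\underline V_{t+1}^{k_j}(s_j')$. Use Lemma A.1 for the accumulated reward plus $\underline V_t$, taking $\underline V_t=0$ after the fallback. It shows that obedience earns at least $\underline V_1^k(s^1)-2\eta$.

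**Step 2: The width of the bounds.** Define an auxiliary chain on the recorded data, starting from a uniform $k\in[K]$. At $(k,t,s)$ it pays $b_t=b_t^k(s)$ and draws $j$ uniformly. It then collects $r_j$ and moves to $(k_j,t+1,s_j')$. If there is no completed stage, it pays 1 and stops. Let $G$ be the total reward collected.

In this chain, the reward plus the next value of $\overline V$ has conditional mean $\bar y$ and conditional variance $\hat v$. By (1) and Lemma A.1,
$$\mathbb E\overline V_1^k(s^1)\le\mathbb EG+168\eta+5\,\mathbb E\sum_tb_t .$$
Unrolling the definition of $\underline V$ gives $\mathbb E\underline V_1^k(s^1)\ge\mathbb EG-\mathbb E\sum_tb_t$. The normalized gap is therefore at most $202\eta+6\,\mathbb E\sum_tb_t$.

**Step 3: Counting stages.** A stage is at most $1+1/T$ times as long as its predecessor. By induction, each index has probability at most $(1+1/T)^{t-1}/K\le e/K$ at step $t$. The chain's state is then the state recorded at step $t$ of that episode.

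At a fixed $(t,s)$, the visits of the first stage contribute at most $T$ to the sum of the $b_t^k(s)$. Each later stage contributes at most $10RB/\eta$. Stage lengths grow by a factor of at least $1+1/(2T)$, so there are $O(TL)$ stages. With $B=8AL^2$,
$$\mathbb E\sum_tb_t=O\Big(\frac{SRAT^2L^3}{\eta K}\Big)=O(\eta).$$
For large $C_0$, the gap in the original units is at most $\epsilon$. ∎

### G. Proof of Proposition III.6

We use the original reward scale. One agent has actions $\{0,\dots,D-1\}$, and any others have the single action 0. The initial state is uniform over $S'=S-2$ *lanes*. There are also two absorbing states, good and bad.

At a step $t\le\lfloor T/2\rfloor$, a nonzero action in a lane leads to the good state with probability $1/2$, and otherwise to the bad state. All other moves stay in the lane. Each lane has one secret pair $(t,a)$ for which the probability is $1/2+\Delta$, where $\Delta=4\epsilon/T\le1/4$. The good state pays 1 at every step after $\lfloor T/2\rfloor$, and all other rewards are zero.

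Choose the secrets independently and uniformly among the $H=(D-1)\lfloor T/2\rfloor\ge8$ pairs. Let $w$ be the probability that the output policy plays the secret pair of its initial lane. Its gap is at least $\frac T2\Delta(1-w)$. An $\epsilon$-CCE thus has $w\ge1/2$, and so $\mathbb Ew\ge3/8$.

Compare each instance with the one in which a given lane has no secret. In $K$ episodes that lane is entered $K/S'$ times in expectation, and each entry tests at most one pair. Also $\mathrm{kl}(\frac12,\frac12+\Delta)\le4\Delta^2$. Pinsker's and Jensen's inequalities, averaged over secrets and lanes, give
$$\mathbb Ew\le\frac1H+\sqrt{\frac{2\Delta^2K}{S'H}} .$$
Hence $K\ge S'H/(32\Delta^2)=\Omega(SDT^3/\epsilon^2)$. ∎

## Appendix B. Proofs for Section IV

*Proof of Theorem IV.1.* Lemma III.2 was proved for the swap learner and all maps $\phi$. Given the history and the deviator's own randomness, a CE deviation applies one such map to the current recommendation. The map does not depend on the fresh common index. The two proofs of Theorem III.4 use no other property of a deviation, and their episode counts were computed for general $R$. Setting $R=A$ gives the result. ∎

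*Proof of Corollary IV.2.* Run Algorithm 1. In Algorithm 2, replace each rehearsal stage by a Nash equilibrium of the stage game with payoffs $r_i^t(s,\boldsymbol a)+\check q_xV_{t+1,i}$. All agents select it by the same fixed rule. Let $V_{t,i}(s)$ be agent $i$'s equilibrium payoff.

Lemma III.2(a) and (b) now hold with $U=\mu$ and no error terms. The independence needed for (15) is unchanged. The proof of Theorem III.4(i) therefore shows that the resulting Markov product policy is an $\epsilon$-CCE, and hence an $\epsilon$-Nash equilibrium. ∎
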